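\documentclass[oneside,reqno]{amsart}
\usepackage[letterpaper,margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\Var}{\mathbf{Var}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Av}{\mathrm{Av}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\sa}{\mathsf{a}}
\renewcommand{\sb}{\mathsf{b}}
\newcommand{\aTh}{a_{\mathrm{Th}}}

\title[HEAVY TAILS AND THE DISSIPATIVE SPECTRAL FORM FACTOR]{HEAVY TAILS DELAY THE RAMP OF THE DISSIPATIVE SPECTRAL FORM FACTOR}
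\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
For i.i.d.\ matrices with finite moments, Cipolloni and Grometto found that the entry distribution affects the connected \emph{Dissipative Spectral Form Factor} (DSFF) only at times of order one. We show that this fails without a fourth moment. We consider $N\times N$ real or complex i.i.d.\ matrices whose entries have a Gaussian component and a power tail of index $\alpha$. For $5/2<\alpha<4$ we compute the connected DSFF at most times $1\le|\tau|\le N^{(4-\alpha)/(2+\alpha)-\epsilon}$. It has size $N^{-\alpha/2}|\tau|^{1-\alpha/2}$, so it decays and lies polynomially above the quadratic ramp. The exponent $(4-\alpha)/(2+\alpha)$ is optimal: from that time on, averages over dyadic time windows exceed the ramp by at most a power of $\log N$. For $2<\alpha\le5/2$ we prove the same asymptotic up to time $N^{(\alpha-2)/(4-\alpha)-\epsilon}$.
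\end{abstract}

\maketitle

\section{Introduction}

Non-Hermitian random matrix statistics serve as a signature of chaos in open quantum systems \cite{GHS}. To test them on all spectral scales, Li, Prosen, and Chan \cite{LPC} proposed the \emph{Dissipative Spectral Form Factor} (DSFF). If $\sigma_1,\dots,\sigma_N$ are the eigenvalues of a random matrix $X$ and $\tau=t+is$, the averaged DSFF and its \emph{connected} part are
\begin{equation}
K(\tau):=\frac{\E|L_\tau|^2}{N^2},\qquad K^{c}(\tau):=\frac{\Var\, L_\tau}{N^2},\qquad\text{where}\quad L_\tau:=\sum_{j=1}^N e^{it\Re\sigma_j+is\Im\sigma_j}.
\end{equation}
The difference $K-K^c$ depends only on the mean density, so all eigenvalue correlations are contained in $K^c$. For the complex Ginibre ensemble $K^c(\tau)\approx N^{-1}(1-e^{-|\tau|^2/4N})$ when $|\tau|\gg1$. This is a quadratic \emph{ramp} $|\tau|^2/4N^2$, followed by a plateau after the Heisenberg time $\sqrt N$. By the \emph{Thouless time} of a model we mean the time from which $K^c$ has the size of the ramp.

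For Gaussian models the DSFF has been computed from exact formulas \cite{LPC,GSV,SKSK,ABO}. General i.i.d.\ matrices were treated by Cipolloni and Grometto \cite{CG}, using the central limit theorems of \cite{CES1,CES2}. Assuming that all moments of the entries are finite, they gave a formula for $K$ in the range $|\tau|\ll N^{2/7}$ and conjectured its large time form up to $|\tau|\ll\sqrt N$. In the complex case the connected part of their formula is \cite[Lemma 1]{CG}
\begin{equation}\label{eq:CG}
N^2K^c(\tau)\approx\frac{|\tau|^2}{4}+\frac12\sum_{k\in\mathbf Z}|k|J_k(|\tau|)^2+\kappa_4J_2(|\tau|)^2,
\end{equation}
where $J_k$ are Bessel functions and $\kappa_4$ is the fourth cumulant of the entries. Only the first term matters for $|\tau|\gg1$, so the Thouless time is of order one. The later works on mesoscopic statistics \cite{CES3} and on the number variance \cite{CEK1,CEK2} also assume that all moments are finite.

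The circular law needs only two moments \cite{TV}, and $\kappa_4$ drops out of \eqref{eq:CG} at large times. One may therefore hope that the large time formula of \cite{CG} extends to all entries of finite variance. We show that it does not, and we determine by how much it fails. For entries with a Gaussian component and a power tail of index $\alpha\in(5/2,4)$ we prove that, on average over dyadic time windows and up to logarithmic factors,
\begin{equation}\label{eq:informal}
N^2K^c(\tau)\quad\text{has size}\quad N^{2-\alpha/2}|\tau|^{1-\alpha/2}+|\tau|^2,\qquad 1\le|\tau|\le\sqrt N.
\end{equation}
(In the real case we prove the lower bound only where the first term dominates.) The Thouless time is thus $N^{(4-\alpha)/(2+\alpha)}$, up to logarithms. Before this time we also find the exact leading term. For $\alpha$ between $5/2$ and $8/3$ the ramp starts only after the whole range $|\tau|\ll N^{2/7}$ of \cite{CG} has passed.

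The delay is caused by the spectral edge. A matrix entry of size $x$ changes $\log|\det(X-z)|^2$ by approximately $\log(1+x^2(1-|z|^2)_+)$. This function becomes of order one within distance $x^{-2}$ of the unit circle, so time $\tau$ is most sensitive to entries with $x^2$ of order $|\tau|$. There are about $N^{2-\alpha/2}|\tau|^{-\alpha/2}$ such entries, their number fluctuates, and each of them moves $L_\tau$ by about $|\tau|^{1/2}$. This gives the first term in \eqref{eq:informal}.

The closest earlier result for heavy tails is Hermitian. Benaych-Georges and Maltsev \cite{BM} showed that, for fixed resolvent test functions, linear statistics of Wigner matrices with $2<\alpha<4$ fluctuate on the scale $N^{1-\alpha/4}$. Here the frequency of the test function grows as a power of $N$, and the fluctuations must be controlled in a shrinking neighborhood of the edge.

Our proof does not use the local laws behind \cite{CG}, which require high moments. We integrate out the Gaussian component at a logarithmic cost and apply the Efron--Stein inequality to what remains. The variational formula that appears is the finite $N$ form of the known description of the Brown measure of a circular perturbation \cite{BCC,Zhong}. Outside the disk we use the second moment of the characteristic polynomial, as in \cite{BCG}. The lower bound by the ramp is the lowest Landau level inequality of Girvin, MacDonald, and Platzman \cite{GMP}, applied after a Schur decomposition.

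\subsection{Notation and Conventions}
We write $\D$ for the open unit disk, $\tau\cdot z:=\Re(\bar\tau z)$, and $\langle M\rangle:=N^{-1}\Tr M$. For functions, $\|\cdot\|$ is the norm of $L^2(\D)$; for matrices it is the operator norm. The constants $c,C>0$ may depend on the parameters in Assumption~\ref{ass} and on $\epsilon$, and $f\asymp g$ means $c\le f/g\le C$. Throughout, $N$ is large. Time averages are denoted by
\[
\Av_T[F]:=\frac1{3\pi T^2}\int_{T\le|\tau|\le2T}F(\tau)\,d^2\tau .
\]

\section{Main Results}

\begin{assumption}\label{ass}
The $N\times N$ matrix $X$ has i.i.d.\ entries distributed as $N^{-1/2}\chi$, where $\chi=\sqrt\gamma\,\chi_G+\xi$, and neither $\gamma\in(0,1)$ nor the law of $\xi$ depends on $N$. The variables $\chi_G$ and $\xi$ are independent, both real or both complex, $\chi_G$ is a standard Gaussian, and for some $\alpha\in(2,4)$
\[
\E\xi=0,\qquad \E|\xi|^2=1-\gamma,\qquad \PP(|\xi|>x)\le C_0x^{-\alpha}\quad(x>0).
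\]
We call the tail \emph{exact} if in addition $x^\alpha\PP(|\xi|>x)\to c_0>0$ as $x\to\infty$.
\end{assumption}

The weight $\gamma$ may be arbitrarily small. If the tail is exact, then $\E|\chi|^p<\infty$ precisely for $p<\alpha$. We set $\aTh:=(4-\alpha)/(2+\alpha)$ and, for $\rho,x>0$,
\begin{equation}\label{eq:phi}
\phi_\rho(x):=-\rho\int_0^1\frac{x^2s^2J_1(\rho s)}{1+x^2(1-s^2)}\,ds,\qquad
H(\rho):=\alpha c_0\int_0^\infty\phi_\rho(x)^2\,\frac{dx}{x^{\alpha+1}} .
\end{equation}

\begin{theorem}\label{thm:main}
Let $X$ be real or complex and satisfy Assumption~\ref{ass} with an exact tail. Fix $\epsilon>0$ and let $a:=\min\{\aTh,(\alpha-2)/(4-\alpha)\}$. Then, uniformly in $1\le T\le N^{a-\epsilon}$,
\begin{equation}\label{eq:main}
\Av_T\left|\frac{K^c(\tau)}{N^{-\alpha/2}H(|\tau|)}-1\right|\longrightarrow0\qquad(N\to\infty).
\end{equation}
The function $H$ is continuous and positive, and $H(\rho)=\rho^{1-\alpha/2}(h(\rho)+o(1))$ as $\rho\to\infty$, where $h$ is the continuous, positive, $\pi$-periodic function \eqref{eq:h}.
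\end{theorem}

Thus at most times in each window, $K^c$ exceeds the ramp by a factor of order $(N^{\aTh}/|\tau|)^{1+\alpha/2}$. We have $a=\aTh$ exactly when $\alpha\ge5/2$, and $a>2/7$ exactly when $22/9<\alpha<8/3$. Since $\phi_\rho(x)\approx-x^2J_2(\rho)$ for small $x$, the function $H$ takes the place of the term $\kappa_4J_2^2$ in \eqref{eq:CG}. It is the same in both symmetry classes.

The next result shows that the exponent $\aTh$ cannot be increased.

\begin{theorem}\label{thm:ramp}
Let $X$ satisfy Assumption~\ref{ass}.
\begin{enumerate}
\item[(i)] If $\alpha>5/2$, then $N^2\Av_T[K^c]\le C\big(N^{2-\alpha/2}T^{1-\alpha/2}+T^2\log^3N\big)$ for all $T\ge1$.
\item[(ii)] In the complex case, $K^c(\tau)\ge N^{-1}\big(1-e^{-\gamma|\tau|^2/4N}\big)$ for all $\tau$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor}
Let $X$ be complex and satisfy Assumption~\ref{ass} with an exact tail and $5/2<\alpha<4$. Then for all $1\le T\le\sqrt N$,
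\[
\frac{c}{\log^3N}\le\frac{N^2\Av_T[K^c]}{N^{2-\alpha/2}T^{1-\alpha/2}+T^2}\le C\log^3N .
\]
\end{corollary}

These results can be read in terms of moments. Let $5/2<p<4$. Taking $\alpha$ slightly above $p$ in Theorem~\ref{thm:main} gives entries with $\E|\chi|^p<\infty$ for which the ramp is hidden until time $N^{(4-p)/(2+p)-\epsilon}$. By Theorem~\ref{thm:ramp}(i) and Markov's inequality, no law with a Gaussian component and a finite $p$-th moment does worse, in the sense of time averages and up to logarithms.

\begin{remark}
At fixed $\tau\neq0$ no time average is needed in \eqref{eq:main}; see the end of the proof of Theorem~\ref{thm:main}. If $|\tau|$ is a zero of $J_1$, we get $K\ge K^c\ge c_\tau N^{-\alpha/2}$, while the formula of \cite[Corollary 1]{CG} is $O_\tau(N^{-2})$ there. Letting the zero tend to infinity slowly shows that this formula for the full DSFF also cannot hold under any moment assumption of order $p<4$.
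\end{remark}

\begin{remark}
We do not determine the Thouless time for $\alpha\le5/2$, nor the constant in front of the ramp. Our proofs use the Gaussian component in an essential way.
\end{remark}

\section{Asymptotic of the connected DSFF: Proof of Theorems~\ref{thm:main} and \ref{thm:ramp}}

We write $X=A+\sqrt\gamma\,G$, where $G$ is a real or complex Ginibre matrix and $A$ is independent of $G$, with i.i.d.\ entries distributed as $N^{-1/2}\xi$. We abbreviate
\[
r:=\frac\alpha2\in(1,2),\qquad \nu:=\min\Big\{\frac13,\frac{r-1}{2-r}\Big\},\qquad \kappa=\kappa(z):=1-|z|^2 .
\]
Then $\aTh=(2-r)/(1+r)$ and $a=\min\{\aTh,\nu\}$. For $u\in L^2(\D)$ define
\[
\ell_\tau(u):=-\frac{|\tau|^2}{4\pi}\int_\D e^{i\tau\cdot z}u(z)\,d^2z .
\]
Plancherel's theorem gives
\begin{equation}\label{eq:planch}
\Av_T|\ell_\tau(u)|^2\le CT^2\|u\|^2,\qquad\text{and}\qquad \Av_T|\ell_\tau(u)|^2\le CT^{-2}\|\Delta u\|^2\quad\text{if }u\in C^2_c(\D).
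\end{equation}
Let $U(\theta,z):=\log(1+|\theta|^2\kappa(z))$. Passing to polar coordinates and integrating by parts with $(sJ_1(\rho s))'=\rho sJ_0(\rho s)$, we find $\ell_\tau(U(\theta,\cdot))=\phi_{|\tau|}(|\theta|)$. We will approximate $L_\tau$ by the sum of independent variables $\sum_{ij}\phi_{|\tau|}(|A_{ij}|)$, whose variance is
\[
V(\tau):=N^2\,\Var\,\phi_{|\tau|}(|A_{11}|).
\]

\begin{lemma}\label{lem:profile}
For $|\tau|\ge1$ we have $V(\tau)\le CN^{2-r}|\tau|^{1-r}$. If the tail is exact, then $V(\tau)=(1+o(1))N^{2-r}H(|\tau|)$ uniformly in $|\tau|\ge1$, and $H$ has the properties stated in Theorem~\ref{thm:main}.
\end{lemma}

To remove $G$, define for $Y\in\mathbf C^{N\times N}$
\begin{equation}\label{eq:Phi}
F(Y,w):=\log\det(Y^*Y+w)-\frac{Nw}\gamma,\qquad \Phi(Y):=\max_{w\ge1/N}F(Y,w).
\end{equation}

\begin{lemma}\label{lem:reduce}
For all $T\ge1$ we have $\Av_T\,\Var\big[L_\tau-\ell_\tau(\Phi(A-\cdot))\big]\le CT^2\log^3N$.
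\end{lemma}

The main estimate describes the effect of a single entry on $\Phi$.

\begin{proposition}\label{prop:entry}
Fix $\epsilon>0$. Let $\theta_{ij}$ be random variables with $|\theta_{ij}|\le\Theta_{ij}$, where each $\Theta_{ij}$ is independent of $A$ and distributed as $N^{-1/2}(1+|\xi|)$. Put
\[
u_{ij}(z):=\Phi(A+\theta_{ij}e_ie_j^*-z)-\Phi(A-z),\qquad z\in\D.
\]
There is a sequence $\epsilon_N\to0$ such that for each $b\in[N^{-\nu+\epsilon},1]$ we can write $u_{ij}-U(\theta_{ij},\cdot)=u^{\rm edge}_{ij}+u^{\rm bulk}_{ij}$, with $u^{\rm bulk}_{ij}\in C^2_c(\D)$ and
\begin{align}
\sum_{ij}\E\|u^{\rm edge}_{ij}\|^2&\le\epsilon_NN^{2-r}b^{r+1}+C\log N,\label{eq:edge}\\
\sum_{ij}\E\|\Delta u^{\rm bulk}_{ij}\|^2&\le Cb^{-4}\big(N^{2-r}b^{r+1}+\log N\big).\label{eq:bulk}
\end{align}
If $b=1$, then $u^{\rm bulk}_{ij}=0$.
\end{proposition}

Lemmas~\ref{lem:profile} and \ref{lem:reduce} are proved later in this section. Proposition~\ref{prop:entry} is proved in Section~\ref{sec:entry}.

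\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $M(A):=\ell_\tau\big(\Phi(A-\cdot)-\sum_{ij}U(A_{ij},\cdot)\big)$. Let $A^{ij}$ be $A$ with the entry $A_{ij}$ replaced by an independent copy $\widetilde A_{ij}$. The event $\Omega_{ij}:=\{|A_{ij}|\le N^{-1/2}\}$ has probability at least $\gamma$, by Markov's inequality. A variance is at most the mean square distance from any constant, so the Efron--Stein inequality \cite[Theorem 3.1]{BLM} gives
\[
\Var\, M\le\sum_{ij}\E\big[|M(A^{ij})-M(A)|^2\,\big|\,\Omega_{ij}\big]\le\frac1\gamma\sum_{ij}\E\,\one_{\Omega_{ij}}|M(A^{ij})-M(A)|^2 .
\]
Take $\theta_{ij}:=(\widetilde A_{ij}-A_{ij})\one_{\Omega_{ij}}$ and $\Theta_{ij}:=|\widetilde A_{ij}|+N^{-1/2}$. On $\Omega_{ij}$,
\[
M(A^{ij})-M(A)=\ell_\tau\big(u_{ij}-U(\theta_{ij},\cdot)\big)+\ell_\tau\big(U(\theta_{ij},\cdot)-U(\widetilde A_{ij},\cdot)+U(A_{ij},\cdot)\big).
\]
The function in the last bracket is bounded by $CN^{-1/2}\Theta_{ij}$, so its total contribution to $\Av_T\Var\, M$ is at most $CT^2$.

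Put $\mathcal R_\tau:=L_\tau-\sum_{ij}\phi_{|\tau|}(|A_{ij}|)$. By \eqref{eq:planch}, Lemma~\ref{lem:reduce} and Proposition~\ref{prop:entry}, for $T\ge1$ and $\max\{1/T,N^{-\nu+\epsilon}\}\le b\le1$,
\begin{equation}\label{eq:master}
\Av_T\Var\,\mathcal R_\tau\le C\big(\epsilon_N+\one_{b<1}(Tb)^{-4}\big)T^2N^{2-r}b^{r+1}+CT^2\log^3N .
\end{equation}
For $T\le N^{\nu-\epsilon}$ we choose $b=\min\{1,\epsilon_N^{-1/4}/T\}$ and obtain
\begin{equation}\label{eq:master2}
\Av_T\Var\,\mathcal R_\tau\le C\epsilon_N^{(3-r)/4}N^{2-r}T^{1-r}+CT^2\log^3N .
\end{equation}
If also $T\le N^{\aTh-\epsilon}$, the right side is $o(N^{2-r}T^{1-r})$. Since
\[
|\Var\, L_\tau-V(\tau)|\le\Var\,\mathcal R_\tau+2\sqrt{V(\tau)\Var\,\mathcal R_\tau},
\]
the Cauchy--Schwarz inequality and Lemma~\ref{lem:profile} give \eqref{eq:main}.

For fixed $\tau$ one takes $b=1$ and uses the Cauchy--Schwarz inequality in place of Plancherel's theorem, here and in Lemma~\ref{lem:reduce}. This gives $\Var\,\mathcal R_\tau=o(N^{2-r})$ without averaging.
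\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ramp}(i) and Corollary~\ref{cor}]
For $\alpha>5/2$ we have $\aTh<\nu=1/3$, and we fix $\epsilon<\nu-\aTh$. If $T\le N^{\aTh}$ we use \eqref{eq:master2}. If $T>N^{\aTh}$ we use \eqref{eq:master} with $b=N^{-\aTh}$, for which $N^{2-r}b^{r+1}=1$. Together with $\Var\, L_\tau\le2V+2\Var\,\mathcal R_\tau$ and Lemma~\ref{lem:profile}, this proves (i).

For an exact tail and $T\le N^{\aTh}$, the inequality $\Var\, L_\tau\ge V/2-\Var\,\mathcal R_\tau$ gives
\[
N^2\Av_T[K^c]\ge cN^{2-r}T^{1-r}-CT^2\log^3N.
\]
Part (ii), proved in Section~\ref{sec:LLL}, gives $N^2\Av_T[K^c]\ge cT^2$ for $T\le\sqrt N$. The corollary follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:profile}]
Let $\rho\ge1$. In \eqref{eq:phi} substitute $x^2=\rho y$ and $s=1-v/\rho$, and use $J_1(x)=\sqrt{2/\pi x}\cos(x-3\pi/4)+O(x^{-3/2})$. We get
\[
\frac{\phi_\rho(\sqrt{\rho y})}{\sqrt\rho}=-\sqrt{\frac2\pi}\int_0^\rho k(v)\cos\Big(\rho-v-\frac{3\pi}4\Big)dv+O\Big(\frac{\log(1+\rho y)}\rho\Big),\qquad k(v):=\frac{ys^{3/2}}{1+yv(1+s)} .
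\]
The function $k$ is decreasing, so the part of the integral over $v\ge v_0$ is at most $2y/(1+yv_0)$ in modulus. Taking $v_0=1$ gives
\begin{equation}\label{eq:phibound}
|\phi_\rho(\sqrt{\rho y})|\le C\sqrt\rho\,\log(1+y).
\end{equation}
Taking $v_0$ large shows that, as $\rho\to\infty$ and locally uniformly in $y>0$,
\begin{equation}\label{eq:philimit}
\frac{\phi_\rho(\sqrt{\rho y})}{\sqrt\rho}=-\sqrt{\frac2\pi}\,\Re\big[e^{i(\rho-3\pi/4)}I(y)\big]+o(1),\qquad I(y):=\int_0^\infty\frac{ye^{-iv}}{1+2yv}\,dv .
\end{equation}
By dominated convergence, $H$ is continuous and has the stated asymptotic with
\begin{equation}\label{eq:h}
h(\rho):=\frac{\alpha c_0}\pi\int_0^\infty\big(\Re[e^{i(\rho-3\pi/4)}I(y)]\big)^2\frac{dy}{y^{r+1}} .
\end{equation}
We have $I(y)/y\to-i$ as $y\to0$ and $I(y)=\frac12\log y+O(1)$ as $y\to\infty$, so $h>0$. Similarly $\phi_\rho(x)/x^2\to-J_2(\rho)$ as $x\to0$ and $\phi_\rho(x)/\log x\to-\rho J_1(\rho)$ as $x\to\infty$. Since $J_1$ and $J_2$ have no common positive zero, $H>0$.

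The measure $(N\rho)^r\PP(|A_{11}|^2/\rho\in dy)$ gives mass at most $C_0y^{-r}$ to $(y,\infty)$. With \eqref{eq:phibound} this proves the upper bound on $V$. For an exact tail, this measure converges vaguely on $(0,\infty)$ to $c_0ry^{-r-1}dy$, uniformly in $\rho\ge1$. By \eqref{eq:philimit}, the functions $y\mapsto\rho^{-1/2}\phi_\rho(\sqrt{\rho y})$ are equicontinuous on compact intervals, and by \eqref{eq:phibound} the regions near $0$ and $\infty$ contribute little. Hence $N^2\E\phi_\rho(|A_{11}|)^2=(1+o(1))N^{2-r}H(\rho)$. Finally, $N^2(\E\phi_\rho(|A_{11}|))^2\le C/\rho$ is negligible.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reduce}]
Let $W$ have independent centered entries of variance $v/N$. Distinct multilinear monomials in these entries are orthogonal. Expanding in minors and using the Cauchy--Binet formula therefore gives
\begin{equation}\label{eq:det}
m_v(Y):=\E|\det(Y+W)|^2=\sum_{k=0}^Nk!\Big(\frac vN\Big)^ke_{N-k}(Y^*Y)=\int_0^\infty e^{-x}\det\Big(Y^*Y+\frac{vx}N\Big)dx,
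\end{equation}
where $e_k$ is the $k$-th elementary symmetric function of the eigenvalues.

\emph{Step 1: inside the disk.} We claim that for every deterministic $Y$,
\begin{equation}\label{eq:gauss}
\E\big(\log|\det(Y+\sqrt\gamma G)|^2-\Phi(Y)\big)^2\le C\log^2N .
\end{equation}
We have $m_\gamma(Y)=\frac N\gamma\int_0^\infty e^{F(Y,w)}dw$. Here $F\le\Phi+1/\gamma$ and $\partial_wF\ge-N/\gamma$ for all $w>0$, while $\partial_wF\le-N/2\gamma$ for $w\ge2\gamma$. Thus $0\le\log m_\gamma(Y)-\Phi(Y)\le C\log N$.

Let $Y_t$ be a matrix Brownian motion started at $Y$, with $Y_t-Y$ distributed as $\sqrt tG$. Then $m_{\gamma-t}(Y_t)$ is a positive martingale on $[0,\gamma]$. By It\^o's formula,
\[
\log|\det Y_\gamma|^2-\log m_\gamma(Y)=\mathcal N_\gamma-\tfrac12[\mathcal N]_\gamma,\qquad d[\mathcal N]_t\le\frac1N\|\nabla\log m_{\gamma-t}(Y_t)\|_{\rm HS}^2\,dt,
\]
where $\mathcal N$ is a continuous local martingale. The gradient of $\log\det(Y^*Y+w)$ is $2Y(Y^*Y+w)^{-1}$. By Jensen's inequality,
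\[
\frac1N\|\nabla\log m_v(Y)\|_{\rm HS}^2\le\frac4{m_v(Y)}\int_0^\infty e^{-x}\Big\langle\Big(Y^*Y+\frac{vx}N\Big)^{-1}\Big\rangle\det\Big(Y^*Y+\frac{vx}N\Big)dx\le4\min\Big\{\frac1v,\|Y^{-1}\|^2\Big\}.
\]
The bound $1/v$ comes from integration by parts, since the integrand equals $v^{-1}e^{-x}\partial_x\det$.

Let $t\ge\gamma/2$, and let $d_j$ be the distance of the $j$-th column of $Y_t$ from the span of the others. Conditionally on the other columns, $d_j$ dominates the modulus of a real Gaussian of variance at least $\gamma/4N$. Since $\|Y_t^{-1}\|^2\le\sum_jd_j^{-2}$, we get $\E\|Y_t^{-1}\|^{1/2}\le CN^{5/4}$. Using $\min\{1/v,x^2\}\le v^{-7/8}x^{1/4}$, we conclude that
\[
\big(\E[\mathcal N]_\gamma^2\big)^{1/2}\le C\int_0^\gamma\min\{v^{-1},Nv^{-7/8}\}\,dv\le C\log N .
\]
This proves \eqref{eq:gauss}.

\emph{Step 2: outside the disk.} Let $f(\zeta):=\det(1-\zeta X)$ and $R:=1+1/N$, and let $S\ge1$ be the mean of $|f|^2$ on the circle $|\zeta|=R$. By \eqref{eq:det}, $\E S\le e^2(N+1)$, so $\E\log^2(eS)\le C\log^2N$. Let $\zeta_k$ be the zeros of $f$ in $|\zeta|<R$. By Jensen's formula, the mean of $|\log|f|^2|$ on the circle is at most $2\log(eS)$, and $2\sum_k\log(R/|\zeta_k|)\le\log S$. In particular, the number $n$ of eigenvalues with $|\sigma_j|>2$ satisfies $\E n^2\le C\log^2N$.

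We now use the Poisson--Jensen formula in $|\zeta|<R$. The Poisson kernel with pole $\omega$ is at most $C/|\zeta-\omega|$, so its $L^2(\D)$ norm is at most $C\sqrt{\log N}$. The Green function with pole $\zeta_k$ is at most $\log(1+2\delta_k/|\zeta-\zeta_k|)$, where $\delta_k:=R-|\zeta_k|\le R\log(R/|\zeta_k|)$. Its $L^2(\D)$ norm is therefore at most $C\delta_k\sqrt{\log N}$. Minkowski's inequality gives $\|\log|f|^2\|\le C\sqrt{\log N}\log(eS)$, and hence
\begin{equation}\label{eq:outside}
\E\int_{1<|z|<3}\big(\log|\det(X-z)|^2-2N\log|z|\big)^2d^2z\le C\log^3N .
\end{equation}

\emph{Step 3.} Let $\varphi$ be a smooth cutoff, equal to $1$ on $|z|\le2$ and supported in $|z|<3$. Then
\[
L_\tau=\frac1{4\pi}\int\Delta\big(\varphi(z)e^{i\tau\cdot z}\big)\log|\det(X-z)|^2\,d^2z+O(n).
\]
On $\D$ we use \eqref{eq:gauss}, conditionally on $A$, and \eqref{eq:planch}. Off $\D$ we subtract the deterministic function $2N\log|z|$. We then apply \eqref{eq:outside} and Plancherel's theorem to each term of $\Delta(\varphi e^{i\tau\cdot z})=e^{i\tau\cdot z}(-|\tau|^2\varphi+2i\tau\cdot\nabla\varphi+\Delta\varphi)$.
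\end{proof}

\subsection{The lower bound by the ramp}\label{sec:LLL}

\begin{proof}[Proof of Theorem~\ref{thm:ramp}(ii)]
Let $\lambda:=N/\gamma$. Take a Schur decomposition $X=O(\operatorname{diag}(\sigma)+S)O^*$, with $O$ unitary, $S$ strictly upper triangular, and the eigenvalues in uniformly random order. Its Jacobian is a constant times $\prod_{i<j}|\sigma_i-\sigma_j|^2$ \cite[Section 6.3]{HKPV}. Given $A$ and $O$, the vector $\sigma$ therefore has density proportional to $|\mathcal F(\sigma)|^2e^{-\lambda|\sigma|^2}$, where
\[
\mathcal F(\sigma):=\prod_{i<j}(\sigma_i-\sigma_j)\exp\Big(\lambda\sum_j\overline{(O^*AO)_{jj}}\,\sigma_j\Big).
\]
We work in $L^2(\mathbf C^N,e^{-\lambda|\sigma|^2})$ and normalize $\mathcal F$ to have norm one. Let $\Pi_j$ be the orthogonal projection onto functions that are entire in $\sigma_j$. These projections commute. The vector $v_j:=(1-\Pi_j)e^{i\tau\cdot\sigma_j}\mathcal F$ is annihilated by $\Pi_j$ and fixed by $\Pi_k$ for $k\ne j$. So the $v_j$ are orthogonal to each other and to the entire function $(L_\tau-\E L_\tau)\mathcal F-\sum_jv_j$.

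The reproducing formula gives
\[
\Pi_je^{i\tau\cdot\sigma_j}\mathcal F=e^{-|\tau|^2/4\lambda}e^{i\bar\tau\sigma_j/2}\,\mathcal F\Big(\sigma+\frac{i\tau}{2\lambda}e_j\Big),
\]
and a change of variables shows that this has squared norm $e^{-|\tau|^2/4\lambda}$. Hence
\[
\E\big[|L_\tau-\E L_\tau|^2\,\big|\,A,O\big]\ge\sum_j\|v_j\|^2=N\big(1-e^{-|\tau|^2/4\lambda}\big).\qedhere
\]
\end{proof}

\section{The maximizer near the edge}\label{sec:law}

For $Y=A-z$ and $w=\eta^2>0$, put $P:=(Y^*Y+w)^{-1}$ and $Q:=(YY^*+w)^{-1}$. Let $p_j:=P_{jj}$, $q_i:=Q_{ii}$ and $\psi=\psi(w):=\langle P\rangle=\langle Q\rangle$. The resolvent of the Hermitization is
\[
\cG:=\begin{pmatrix}-i\eta&Y\\Y^*&-i\eta\end{pmatrix}^{-1}=\begin{pmatrix}i\eta Q&YP\\PY^*&i\eta P\end{pmatrix}.
\]
The function $F$ is strictly concave in $w$, with $\partial_wF=N(\psi-1/\gamma)$. Let $w_0=w_0(z)$ be the maximizer in \eqref{eq:Phi}. Then $w_0\le\gamma$, and for $w>1/N$ we have $w_0>w$ if and only if $\psi(w)>1/\gamma$. We will show that $w_0$ is close to $w_*:=\gamma^2\kappa$.

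Fix $\epsilon>0$, and set $b_0:=N^{-\nu+\epsilon/2}$ and
\[
\mathcal D:=\big\{(z,w):\ |z|\le1,\ \max\{b_0,w_*/2\}\le w\le8\big\}.
\]
Uniformly on $\mathcal D$, the definition of $\nu$ gives
\begin{equation}\label{eq:small}
Nw^3\ge N^{3\epsilon/2},\qquad N^{1-r}w^{r-2}=o(1),\qquad w+|z|^2\ge c .
\end{equation}
Let $\bar\gamma:=1-\gamma$, and let $\psi_*=\psi_*(z,w)>0$ be the unique solution of $\Upsilon(\psi_*)=1$, where $\Upsilon$ is the increasing function
\[
\Upsilon(x):=wx(1+\bar\gamma x)+\frac{|z|^2x}{1+\bar\gamma x}.
\]

\begin{lemma}\label{lem:law}
Uniformly on $\mathcal D$,
\[
\Var\,\psi\le\frac C{Nw},\qquad \E\psi=\psi_*+o(w),\qquad \E(p_1-\psi_*)^2=\E(q_1-\psi_*)^2=o(1).
\]
Moreover, $1/\gamma-\psi_*$ has the sign of $w-w_*$, and $|1/\gamma-\psi_*|\asymp|w-w_*|$.
\end{lemma}

\begin{proof}
By transposition and permutation symmetry, all $p_j$ and $q_i$ have the same law. Let $x^T$ and $y$ be the first row and column of $Y$ without the diagonal entry. Primes refer to the remaining minor $Y'$, with $\psi':=N^{-1}\Tr P'$, and $\E'$ is the expectation given $Y'$. Define
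\[
\sa:=1+x^TP'\bar x,\qquad \sb:=1+y^*Q'y,\qquad \zeta:=A_{11}-x^TP'Y'^*y .
\]
The Schur complement formula for $\cG$ gives
\begin{equation}\label{eq:schur}
\frac{\det(Y^*Y+w)}{\det(Y'^*Y'+w)}=D:=w\sa\sb+|z-\zeta|^2,\qquad p_1=\frac\sa D .
\end{equation}
Given $Y'$, the variables $\sa,\sb\ge1$ are independent and have mean $m:=1+\bar\gamma\psi'$. Also
\begin{equation}\label{eq:zeta}
\E'|\zeta|^2+\E'|w\partial_w\zeta|^2\le C(1+\psi')/N .
\end{equation}

Let $\Psi(t):=\min\{t^2,|t|/w\}$. The off-diagonal part of $\sa$ has conditional variance at most $2N^{-2}\Tr P'^2\le2\psi'/Nw$. The diagonal terms $p_k'|x_k|^2$ exceed $t$ with conditional probability at most $C_0(p_k'/Nt)^r$. We split them at level $1/w$, and bound the variance of the small parts and the mean of the large parts. This gives
\begin{equation}\label{eq:huber}
\E'\Psi(\sa-m)\le CN^{1-r}w^{r-2}\,\frac1N\sum_k(p'_k)^r+\frac{C\psi'}{Nw}.
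\end{equation}
The same bound holds for $\sb$, with $q_k'$ in place of $p_k'$.

\emph{Step 1: $\E p_1^2\le C$.} If $w\ge\gamma^3/4$, this follows from $p_1\le1/w$. Otherwise $|z|^2\ge1-\gamma/2$. The formulas above also hold for the $n\times n$ corners of $Y$, with the normalization by $N$ unchanged. Let $\mu_n$ be the $L^2$ norm of $p_1$ for such a corner, and $\mu_0:=0$. Then $\psi'$ has $L^2$ norm at most $\mu_{n-1}$. If $|\zeta|$ is below a small constant, then $D\ge\lambda:=1-3\gamma/4$. Since always $p_1\le1/w$, we get
\[
p_1\le\lambda^{-1}\big(m+\Psi(\sa-m)^{1/2}\big)+C|\zeta|/w .
\]
By \eqref{eq:small}, \eqref{eq:zeta} and \eqref{eq:huber}, $\mu_n\le C+(\bar\gamma/\lambda+o(1))\mu_{n-1}$. Since $\bar\gamma<\lambda$, this gives $\mu_n\le C$ for all $n\le N$. In particular,
\begin{equation}\label{eq:apriori}
\E\psi^2+\E m^2\le C,\qquad \E|\zeta|^2+\E|w\partial_w\zeta|^2\le C/N,\qquad \E\Psi(\sa-m)+\E\Psi(\sb-m)=o(1).
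\end{equation}

\emph{Step 2: the variance.} By interlacing, $Nw|\psi-\psi'|\le C$. By \eqref{eq:schur}, $Nw(\psi-\psi')=w\partial_wD/D$. We have $|w\partial_w(w\sa\sb)|\le w\sa\sb$, and $D\ge c$ when $|\zeta|$ is small. Therefore
\[
N^2w^2(\psi-\psi')^2\le C\big(w\sa\sb+|w\partial_w\zeta|^2+|\zeta|^2\big).
\]
The right side has expectation at most $Cw$, by \eqref{eq:apriori}. We apply the Efron--Stein inequality to the $N$ independent blocks $\{A_{ij}:\min(i,j)=k\}$, comparing $\psi$ with its value for the $k$-th minor. This gives $\Var\,\psi\le N\E(\psi-\psi')^2\le C/Nw$. It follows that $\E(\psi'-\E\psi)^2\le C/Nw=o(w^2)$. It also follows that, for a suitable constant $C_1$, the event $\Omega:=\{m\le C_1\}$ satisfies $\PP(\Omega^c)\le C/Nw=o(w^2)$.

\emph{Step 3: the mean.} For $\sa,\sb\ge1$ let $R(\sa,\sb):=\sa/(w\sa\sb+|z|^2)$. The denominator is at least $c$, and $R\le1/w$. Hence $|p_1-R(\sa,\sb)|\le Cp_1|\zeta|+w^{-1}\one_{|\zeta|>1}$, and so
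\[
\E|p_1-R(\sa,\sb)|\le C\Big(\frac1{\sqrt N}+\frac1{Nw}\Big)=o(w),\qquad \E|p_1-R(\sa,\sb)|^2\le\frac C{Nw^2}=o(1).
\]
With $\hat\sa:=\min\{\sa,1/w\}$, direct differentiation gives
\[
|\partial_\sb R|+|\partial_\sb^2R|\le Cw\hat\sa^2,\qquad|\partial_\sa R|\le C,\qquad|\partial_\sa^2R|\le Cw\sb .
\]
On $\Omega$ we expand first in $\sb$ and then in $\sa$ around $m$. The linear terms have zero conditional mean, so
\[
|\E'R(\sa,\sb)-R(m,m)|\le Cw\,\E'[\hat\sa^2]\,\E'\min\{(\sb-m)^2,|\sb-m|\}+Cw\,\E'\Psi(\sa-m).
\]
Since $\hat\sa^2\le C+2\Psi(\sa-m)$ and $\E'|\sb-m|\le C$ on $\Omega$, the right side is at most $Cw\,\E'[\Psi(\sa-m)+\Psi(\sb-m)]$. The event $\Omega^c$ contributes at most $\PP(\Omega^c)/w=o(w)$. Thus $\E\psi=\E p_1=\E R(m,m)+o(w)$.

The function $m\mapsto R(m,m)$ is uniformly Lipschitz. By Step 2 we may therefore replace $m$ by $1+\bar\gamma\E\psi$, and rearranging gives $\Upsilon(\E\psi)=1+o(w)$. On bounded sets $\Upsilon'\asymp1$. Hence $\E\psi=\psi_*+o(w)$, and $\psi_*\le C$. The last assertion of the lemma now follows from $\Upsilon(1/\gamma)=1+(w-w_*)/\gamma^2$.

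Finally, on $\Omega$ we vary $\sb$ with $\sa=m$ fixed, and then vary $\sa$. This gives $|R(\sa,\sb)-R(m,m)|^2\le C\Psi(\sa-m)+C\Psi(\sb-m)$. Since $\PP(\Omega^c)/w^2=o(1)$, we conclude that $\E(p_1-\psi_*)^2=o(1)$.
\end{proof}

By Lemma~\ref{lem:law} and Chebyshev's inequality, for each fixed $\delta>0$ and for $(z,w)\in\mathcal D$,
\begin{equation}\label{eq:cheb}
\PP(w_0>w)\le\frac{C_\delta}{Nw^3}\ \text{ if }w_*\le(1-\delta)w,\qquad
\PP(w_0\le w)\le\frac{C_\delta}{Nw^3}\ \text{ if }w_*\ge(1+\delta)w .
\end{equation}

\section{The effect of one entry: Proof of Proposition~\ref{prop:entry}}\label{sec:entry}

We keep the notation of Section~\ref{sec:law}. Let $\psi^\circ$ be $\psi$ with the term of the smallest singular value of $Y$ omitted, and define the interval
\[
\cW=\cW(z):=\big\{w\ge1/N:\ |w-w_0|\le2N^{-1/2},\ \psi^\circ(w)\le1/\gamma\big\}.
\]
It contains $w_0$. Let $g_{ij}:=(PY^*)_{ji}$ and $\varpi_{ij}:=wq_ip_j$. We write $\partial^k$ for any derivative of order $k$ in the variables $(\Re z,\Im z,\eta)$, and put
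\[
\Gamma_{ij}:=\sup_{w\in\cW}\max_{k\le2}\eta^k|\partial^kg_{ij}|,\qquad \cS:=\frac1{N^2}\sum_{ij}\sup_{w\in\cW}\varpi_{ij}^r .
\]
These quantities depend only on $A$ and $z$. The first of the next two lemmas is deterministic.

\begin{lemma}\label{lem:det}
We have $\sum_{ij}\Gamma_{ij}^2\le CN\log N$. Write $\theta=\theta_{ij}$ and
\[
B'_{ij}:=|\theta|\Gamma_{ij}\log(3+\sqrt N|\theta|),\qquad B_{ij}:=B_{ij}'+\log\Big(1+|\theta|^2\sup_\cW\varpi_{ij}\Big).
\]
Then $|u_{ij}|\le CB_{ij}$ and
\begin{equation}\label{eq:uU}
|u_{ij}-U(\theta,z)|\le CB'_{ij}+\log\Big(1+|\theta|^2\sup_\cW|\varpi_{ij}-\kappa|\Big).
\end{equation}
On the open set $\{w_0>b_0\}$ the functions $w_0$ and $u_{ij}$ are smooth in $z$, and for $k=1,2$
\begin{equation}\label{eq:smooth}
|\nabla^kw_0|\le Cw_0^{1-k},\qquad|\nabla^ku_{ij}|\le Cw_0^{-k}B_{ij}.
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:S}
There is a constant $C_2$ such that $\cS^\circ:=(\cS-C_2N^{r-2})_+$ satisfies the following bounds, for $z\in\D$ and $y\in[b_0,2]$.
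\begin{enumerate}
\item[(a)] For any event $\mathcal E$, if $4y\ge w_*/2$, then $\E\,\cS^\circ\one_{\mathcal E}\one_{w_0\le y}\le Cy^r\big(\PP(\mathcal E)+1/Ny^3\big)$.
\item[(b)] If $y\le w_*/2$, then $\E\,\cS^\circ\one_{w_0\le y}\le Cy^{r-2}/(Nw_*)$.
\item[(c)] If $y\ge2w_*$, then $\E\,\cS^\circ\one_{w_0>y}\le Cy^{r-3}/N$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:entry}]
The tail bound on $\xi$ gives, for all $x\ge0$,
\begin{equation}\label{eq:tail}
\E\log^2(1+\Theta_{ij}^2x)\le C(x/N)^r,\qquad \E\,\Theta_{ij}^2\log^2(3+\sqrt N\Theta_{ij})\le C/N .
\end{equation}
The bounds of Lemma~\ref{lem:det} are increasing in $|\theta|$, so we may replace $|\theta_{ij}|$ by $\Theta_{ij}$ in them. With $\cS':=N^{-2}\sum_{ij}\sup_\cW|\varpi_{ij}-\kappa|^r$, we obtain
\begin{equation}\label{eq:cond}
\begin{split}
\sum_{ij}\E[B_{ij}^2\,|\,A]&\le C(N^{2-r}\cS^\circ+\log N),\\
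\sum_{ij}\E\big[|u_{ij}-U(\theta_{ij},z)|^2\,\big|\,A\big]&\le C(N^{2-r}\cS'+\log N).
\end{split}
\end{equation}
The set $\{w_*\le y\}$ has area at most $Cy$, and $\int_{w_*\ge b_0}w_*^{-1}d^2z\le C\log N$. So Lemma~\ref{lem:S} and \eqref{eq:small} give, for $y\in[b_0,2]$,
\begin{equation}\label{eq:Sint}
\int_\D\E\,\cS^\circ\one_{w_0\le y}\,d^2z\le Cy^{r+1},\qquad \E\,\cS^\circ\le C\max\{w_*,b_0\}^r .
\end{equation}

Let $\beta:\mathbf R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Put $\beta_*:=\beta(w_*/b)$ and $\beta_0:=\beta(4w_0/b)$. Dropping the indices, define
\[
u^{\rm bulk}:=\beta_*\beta_0u-\beta_*U,\qquad u^{\rm edge}:=(1-\beta_*)(u-U)+\beta_*(1-\beta_0)u .
\]
Then $u^{\rm bulk}\in C_c^2(\D)$, and it vanishes for $b=1$ because $w_*<1$.

\emph{The bulk part.} By \eqref{eq:smooth} and the bound $|\nabla^kU|\le C\kappa^{-k}U$,
\[
|\Delta u^{\rm bulk}|\le CB\big(w_0^{-2}\one_{w_0\ge b/4}+b^{-2}\one_{w_*\le2b}\big)+CUw_*^{-2}\one_{w_*\ge b}.
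\]
We square, sum over $i,j$, and use \eqref{eq:tail} and \eqref{eq:cond}. For the first term we split into dyadic ranges of $w_0$ and use the first bound in \eqref{eq:Sint}; the resulting sum of $y^{r-3}$ over dyadic $y\ge b/4$ is at most $Cb^{r-3}$. The second bound in \eqref{eq:Sint} gives $Cb^{r-3}$ for the second term. The third term gives $C\int_{w_*\ge b}w_*^{r-4}d^2z\le Cb^{r-3}$. Each of these is multiplied by $N^{2-r}$, and the $\log N$ in \eqref{eq:cond} contributes $Cb^{-4}\log N$. This proves \eqref{eq:bulk}.

\emph{The edge part.} The function $\beta_*(1-\beta_0)$ is supported where $w_*\ge b$ and $w_0\le b/2$. By Lemma~\ref{lem:S}(b), the integral of $\E\,\cS^\circ\one_{w_0\le b/2}$ over $\{w_*\ge b\}$ is at most $Cb^{r-2}N^{-1}\log N=o(b^{r+1})$. By \eqref{eq:cond}, it remains to show that, uniformly in $b$,
\begin{equation}\label{eq:last}
\int_{w_*\le2b}\E\,\cS'\,d^2z\le o(b^{r+1})+CN^{r-2}.
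\end{equation}
We always have $\cS'\le C(\cS^\circ+\kappa^r+N^{r-2})$. Fix a small $\delta>0$. By \eqref{eq:Sint}, the region $w_*\le\delta b$ contributes at most $C(\delta b)^{r+1}+CN^{r-2}$. For $\delta b<w_*\le2b$, consider the event
\[
\mathcal E:=\Big\{|w_0-w_*|\le\delta w_*,\quad \frac1N\sum_j\big[(\gamma p_j-1)^2+(\gamma q_j-1)^2\big]\le\delta^2\Big\},
\]
where $p_j,q_j$ are evaluated at $w=w_*$. There $\psi_*=1/\gamma$, so $\PP(\mathcal E^c)=o(1)$ by Lemma~\ref{lem:law} and \eqref{eq:cheb}.

On $\mathcal E$, every $w\in\cW$ is within $2\delta w_*$ of $w_*$. The functions $p_j,q_i$ decrease in $w$ while $wp_j,wq_i$ increase. Hence
\[
\varpi_{ij}(w)=(1+O(\delta))\,\varpi_{ij}(w_*)=(1+O(\delta))\,\kappa\,(\gamma q_i)(\gamma p_j),
\]
and $\cS'\le C(\delta\kappa)^r$ on $\mathcal E$. Parts (a) and (c) of Lemma~\ref{lem:S}, with $y=2w_*$, give $\E\,\cS^\circ\one_{\mathcal E^c}=o(w_*^r)$. The left side of \eqref{eq:last} is therefore at most $(C\delta^r+o(1))b^{r+1}+CN^{r-2}$. Since $\delta$ is arbitrary, \eqref{eq:last} and \eqref{eq:edge} follow.
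\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:det}]
The matrix $\cG^{-1}$ is affine in $(\Re z,\Im z,\eta)$, with coefficients of norm one, and $\|\cG\|\le1/\eta$. With the Ward identity $\eta\|\cG e_l\|^2=\eta\|\cG^*e_l\|^2=|\cG_{ll}|$, this gives
\begin{equation}\label{eq:ward}
\eta^k|\partial^k\cG_{ll}|\le C_k|\cG_{ll}|,\qquad\|\eta^k\partial^k\cG\|_{\rm HS}^2\le C_kN\psi .
\end{equation}
For $w\ge w_-:=\min\cW$ we have $\psi\le\psi^\circ+1/Nw\le1/\gamma+1$. We apply the inequality $\sup|f|^2\le C\int(|f|^2+|f'|^2)$ in the variable $\log w$ on $[\log w_-,\log4]$, an interval of length between $1$ and $C\log N$. By \eqref{eq:ward}, this gives $\sum_{ij}\Gamma_{ij}^2\le CN\log N$.

Now fix $i,j$ and drop these indices. Let $Y^0:=Y$ and $Y^1:=Y+\theta e_ie_j^*$. The two Hermitizations differ by a matrix of rank at most two, and the matrix determinant lemma gives
\[
d(z,w):=F(Y^1,w)-F(Y^0,w)=\log\big(|1+\theta g|^2+|\theta|^2\varpi\big).
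\]
For $t\in[0,1]$, let $w_t$ maximize $(1-t)F(Y^0,\cdot)+tF(Y^1,\cdot)$ on $[1/N,\infty)$, and let $\psi^t:=(1-t)\psi^0+t\psi^1$. Differentiating the maximum in $t$, we obtain
\begin{equation}\label{eq:env}
u(z)=\int_0^1d(z,w_t(z))\,dt .
\end{equation}

We claim that $w_t\in\cW$. Interlacing of singular values gives $\psi^t\ge\psi^\circ$ and $|\psi^1-\psi^0|\le1/Nw$. In particular $\psi^\circ(w_t)\le\psi^t(w_t)\le1/\gamma$. Next, $\partial_w(1/\psi)=\langle P^2\rangle/\psi^2\ge1$. With $x:=2N^{-1/2}$ this yields
\[
\psi^1(w_0+x)\le\frac1{\gamma+x}+\frac1{Nx}<\frac1\gamma ,
\]
so $w_1\le w_0+x$. By symmetry $w_0\le w_1+x$. Since $w_t$ lies between $w_0$ and $w_1$, the claim follows.

For $w\in\cW$ and $k=1,2$ we next show
\begin{equation}\label{eq:dbounds}
|d-\log(1+|\theta|^2\varpi)|\le CB',\qquad\eta^k|\partial^kd|\le CB .
\end{equation}
Suppose $|\theta|\Gamma\le1/2$. Then $e^d/(1+|\theta|^2\varpi)$ lies between $(1-|\theta|\Gamma)^2$ and $(1+|\theta|\Gamma)^2$. By \eqref{eq:ward}, $\eta^k|\partial^ke^d|\le C(|\theta|\Gamma+|\theta|^2\varpi)$. Both bounds follow, using $x/(1+x)\le\log(1+x)$.

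Suppose $|\theta|\Gamma>1/2$. Since $|g|\le\sqrt N$ and $\varpi\le N$, both $d$ and $\log(1+|\theta|^2\varpi)$ are at most $C\log(3+\sqrt N|\theta|)\le CB'$. Exchanging $Y^0$ and $Y^1$ gives the same bound for $-d$. The derivative $\partial^kd$ is a difference of two traces, each containing $k$ resolvents, and the resolvents for $Y^0$ and $Y^1$ differ by rank at most two. Hence $\eta^k|\partial^kd|\le C\le CB$. This proves \eqref{eq:dbounds}.

The bounds $|u|\le CB$ and \eqref{eq:uU} follow from \eqref{eq:env}, \eqref{eq:dbounds} and the inequality $|\log(1+x)-\log(1+y)|\le\log(1+|x-y|)$ for $x,y\ge0$.

Finally, let $w_0>b_0$. Then $w_t\asymp w_0$, and $w_t$ solves $\psi^t(z,w_t)=1/\gamma$. At this point $J:=-\partial_w\psi^t\ge(\psi^t)^2=\gamma^{-2}$, so $w_t$ is smooth in $z$. We have $\partial_z\psi=\langle P^2Y^*\rangle$, and $|\langle P^2Y^*\rangle|^2\le\langle P^2\rangle\langle P\rangle$ by the Cauchy--Schwarz inequality. Also $|\langle P^3Y^*\rangle|\le\langle P^2\rangle/\eta$ and $\langle P^3\rangle\le\langle P^2\rangle/w$, while $|\nabla_z^2\psi|\le C\psi/w$ by \eqref{eq:ward}. Therefore
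\[
|\nabla_z\psi^t|\le CJ,\qquad|\nabla_z^2\psi^t|+|\nabla_z\partial_w\psi^t|+|\partial_w^2\psi^t|\le CJ/w .
\]
Implicit differentiation gives $|\nabla w_t|\le C$ and $|\nabla^2w_t|\le C/w_0$. By \eqref{eq:dbounds}, derivatives of $d$ of order $k\le2$ in $(z,w)$ are at most $Cw^{-k}B$. The chain rule in \eqref{eq:env} now gives \eqref{eq:smooth}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:S}]
For $x\in[b_0,8]$ put $\Lambda(x):=1+x^{-1}(1/\gamma-\psi^\circ(x))_+$. We first prove the deterministic bound
\begin{equation}\label{eq:Sdet}
\cS\le Cx^r\Lambda(x)^2+C_2N^{r-2}\qquad\text{if }w_0\le x/4 .
\end{equation}
In this case $\cW\subset[w_-,x/2]$. Let $\lambda_1\le\dots\le\lambda_N$ be the eigenvalues of $Y^*Y$. For $w\in[w_-,x/2]$ we have $\psi^\circ(w)\le1/\gamma$, and hence
\[
\frac1N\sum_{k\ge2}\frac1{(\lambda_k+w)(\lambda_k+x)}=\frac{\psi^\circ(w)-\psi^\circ(x)}{x-w}\le2\Lambda(x).
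\]
Treating $\lambda\ge x$ and $\lambda<x$ separately, we see that
\[
\frac1{(\lambda+w)^r}\le1+\frac{2(1+xw^{1-r})}{(\lambda+w)(\lambda+x)} .
\]
Thus $\langle P^r\rangle\le C\Lambda(x)(1+xw^{1-r})+1/Nw^r$. By Jensen's inequality, the averages of $p_j^r$ and of $q_i^r$ are at most $\langle P^r\rangle$. Therefore
\[
\frac1{N^2}\sum_{ij}\varpi_{ij}(w)^r\le C\Lambda(x)^2\big(w^r+x^2w^{2-r}\big)+CN^{-2}w^{-r}.
\]
Since $\varpi_{ij}\le2\varpi_{ij}(w)$ on $[w,2w]$, we may sum this over $w=2^kw_-\le x/2$. Using $w_-\ge1/N$ and $x^{4-r}\le Cx^r$, we obtain \eqref{eq:Sdet}.

Let $\Xi(x):=|\psi(x)-\E\psi(x)|+1/Nx$. For $(z,x)\in\mathcal D$, Lemma~\ref{lem:law} gives $\E\,\Xi(x)^2\le C/Nx$ and $\Lambda(x)\le C+\Xi(x)/x$. Together with \eqref{eq:Sdet} for $x=4y$, this proves (a).

For (b), note that $\PP(w_0\le y)\le\PP(w_0\le w_*/2)\le C/Nw_*^3$ by \eqref{eq:cheb}. If $4y\ge w_*/2$, the claim follows from (a). Otherwise we use $\E\psi(w_*/2)\ge1/\gamma$ and monotonicity to get $\psi^\circ(4y)\ge1/\gamma-\Xi(w_*/2)$. Then $\Lambda(4y)\le1+\Xi(w_*/2)/4y$, so $\E\,\Lambda(4y)^2\one_{w_0\le y}\le C/(Nw_*y^2)$, and \eqref{eq:Sdet} applies.

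For (c), we apply (a) at level $2^{k+1}y$ to the event $\mathcal E=\{w_0>2^ky\}$, for each $k\ge0$ with $2^ky<1$. By \eqref{eq:cheb} the $k$-th term is at most $C(2^ky)^{r-3}/N$, and we sum over $k$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ABO} G.~Akemann, S.-S.~Byun, and S.~Oh. Dissipative spectral form factor of the complex elliptic Ginibre ensemble across various non-Hermiticity regimes. arXiv:2605.28319, 2026.

\bibitem{BM} F.~Benaych-Georges and A.~Maltsev. Fluctuations of linear statistics of half-heavy-tailed random matrices. \emph{Stochastic Processes and their Applications}, 126, 2016. arXiv:1410.5624.

\bibitem{BCC} C.~Bordenave, P.~Caputo, and D.~Chafa\"i. Spectrum of Markov generators on sparse random graphs. \emph{Communications on Pure and Applied Mathematics}, 67, 2014.

\bibitem{BCG} C.~Bordenave, D.~Chafa\"i, and D.~Garc\'ia-Zelada. Convergence of the spectral radius of a random matrix through its characteristic polynomial. \emph{Probability Theory and Related Fields}, 182, 2022.

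\bibitem{BLM} S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem{CEK1} G.~Cipolloni, L.~Erd\H{o}s, and O.~Kolupaiev. The eigenvalues of i.i.d.\ matrices are hyperuniform. arXiv:2602.17628, 2026.

\bibitem{CEK2} G.~Cipolloni, L.~Erd\H{o}s, and O.~Kolupaiev. Perimeter law for eigenvalues of complex i.i.d.\ matrices. arXiv:2612.33225, 2026.

\bibitem{CES1} G.~Cipolloni, L.~Erd\H{o}s, and D.~Schr\"oder. Central limit theorem for linear eigenvalue statistics of non-Hermitian random matrices. \emph{Communications on Pure and Applied Mathematics}, 76(5):946--1034, 2023.

\bibitem{CES2} G.~Cipolloni, L.~Erd\H{o}s, and D.~Schr\"oder. Fluctuation around the circular law for random matrices with real entries. \emph{Electronic Journal of Probability}, 26:1--61, 2021.

\bibitem{CES3} G.~Cipolloni, L.~Erd\H{o}s, and D.~Schr\"oder. Mesoscopic central limit theorem for non-Hermitian random matrices. arXiv:2210.12060, 2022.

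\bibitem{CG} G.~Cipolloni and N.~Grometto. The dissipative spectral form factor for i.i.d.\ matrices. arXiv:2306.16262, 2023.

\bibitem{GSV} A.~M.~Garc\'ia-Garc\'ia, L.~S\'a, and J.~J.~M.~Verbaarschot. Universality and its limits in non-Hermitian many-body quantum chaos using the Sachdev-Ye-Kitaev model. \emph{Physical Review D}, 107(6):066007, 2023.

\bibitem{GMP} S.~M.~Girvin, A.~H.~MacDonald, and P.~M.~Platzman. Magneto-roton theory of collective excitations in the fractional quantum Hall effect. \emph{Physical Review B}, 33:2481, 1986.

\bibitem{GHS} R.~Grobe, F.~Haake, and H.-J.~Sommers. Quantum distinction of regular and chaotic dissipative motion. \emph{Physical Review Letters}, 61(17):1899, 1988.

\bibitem{HKPV} J.~B.~Hough, M.~Krishnapur, Y.~Peres, and B.~Vir\'ag. \emph{Zeros of Gaussian Analytic Functions and Determinantal Point Processes}. American Mathematical Society, 2009.

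\bibitem{LPC} J.~Li, T.~Prosen, and A.~Chan. Spectral statistics of non-Hermitian matrices and dissipative quantum chaos. \emph{Physical Review Letters}, 127(17):170602, 2021.

\bibitem{SKSK} S.~Sen, S.~Kumar, A.~Sarkar, and M.~Kulkarni. Dissipative spectral form factor for elliptic Ginibre unitary ensemble and applications. arXiv:2407.17148, 2024.

\bibitem{TV} T.~Tao and V.~Vu. Random matrices: universality of ESDs and the circular law (with an appendix by M.~Krishnapur). \emph{Annals of Probability}, 38, 2010.

\bibitem{Zhong} P.~Zhong. Brown measure of the sum of an elliptic operator and a free random variable in a finite von Neumann algebra. arXiv:2108.09844, 2021.

\end{thebibliography}

\end{document}
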